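# The Exact Sample Exponent of Binary Mixture Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool of $N$ sequences of length $L$ is observed through unlabeled noisy reads and must be recovered exactly. We find the exact exponential order of the number of reads required, for random binary pools large enough to contain every sequence. The result covers every binary-input channel with finite output and every bias of the entries. It rests on a criterion valid for all finite channels: identification is governed by the densest sublattice of an integer lattice that carries the Fisher information. For the binary symmetric channel with flip probability below 0.25, Chernoff information underestimates the required number of reads exponentially. To evaluate the criterion, we prove Bost's tensor product conjecture for Euclidean lattices when one factor has rank two. We also solve group-symmetric channels on larger alphabets, and show that the corresponding high-rate formula for arbitrary channels is equivalent to the full conjecture.

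## I. Introduction

Sequencing a population or a DNA storage pool produces noisy copies of sequences without revealing which sequence produced which copy. The basic question is how many reads determine the pool.

Gatmiry and Motahari [1] studied this model as the number of reads tends to infinity. They bounded the smallest Chernoff information between two pools and found a phase transition at flip probability $1/4$. That quantity describes the eventual decay of the error, but not the sample size at which the decay begins. Work on population recovery [2], [3] estimates real frequencies to additive accuracy and does not use their integrality. For Gaussian mixtures with random centers, [4] locates the noise level at which missing labels become costly. Achievable storage rates for designed pools of short sequences are given in [5], [6], where noise enters through the determinant of the channel.

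We determine the sample size itself. First, we give a finite-sample criterion for identifying a random source through any channel, with matching conditions up to a squared logarithm. Second, we evaluate it in closed form for binary sequences. Finally, we treat larger alphabets, including the symmetric DNA channel. The threshold $1/4$ turns out to be the point where a planar lattice stops being its own densest sublattice.

The evaluation needs a result in the geometry of numbers. Bost conjectured that the density of the densest sublattice is multiplicative under tensor products. Known cases include ranks with product at most nine [7] and lattices with multiplicity-free symmetry [8], [9]. We prove it over $\mathbb Z$ when one factor has rank two and the other is arbitrary. To our knowledge this case is new.

Section II sets up the model and Section III states the results. Section IV derives the main theorem from its ingredients and generalizes it. Section V concludes. All remaining proofs are in the Appendix.

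## II. Problem Formulation

A source is a multiset of $N$ symbols from a finite set $\mathcal A$, recorded by its count vector $n$. The symbols are drawn independently from a strictly positive distribution $Q$. A read selects one of the $N$ symbols uniformly and passes it through a channel $W$ with finite output alphabet. Given $n$, the $m$ reads are independent with law
$$P_n=\frac1N\sum_x n(x)W(\cdot|x).$$
An estimator knows $N,Q,W$, and *succeeds* if it outputs $n$.

In the *sequence model*, $(\mathcal A,Q,W)$ is replaced by $(\mathcal A^L,Q^{\otimes L},W^{\otimes L})$. The source is then a random $N\times L$ matrix, up to the order of its rows. Logarithms are binary. We take
$$N=\lfloor2^{RL}\rfloor,\qquad R>R_0:=\log\frac1{\min_xQ(x)},$$
so every sequence is expected to occur many times. We call $E(R)$ the *sample exponent* if, for every $\varepsilon>0$, the optimal success probability tends to one when $m\ge2^{L(E(R)+\varepsilon)}$ and to zero when $m\le2^{L(E(R)-\varepsilon)}$.

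Let $v=QW$, and discard outputs with $v(y)=0$. Define quadratic forms on $\mathbb R^{\mathcal A}$ by
$$F(z)=\sum_y\frac{\big(\sum_xz(x)W(y|x)\big)^2}{v(y)},\qquad G(z)=\sum_x\frac{z(x)^2}{Q(x)}.$$
They measure how visible a change $z$ of the counts is to the reads and to the prior, respectively. By Cauchy–Schwarz, $F\le G$. In the sequence model they become $F^{\otimes L}$ and $G^{\otimes L}$.

Let $B$ be a positive definite form on a lattice. A *sublattice* $\Gamma$ is a nonzero subgroup of any rank, and $\det(B|\Gamma)$ is its Gram determinant. Put
$$s_B(\Gamma)=\frac{\log\det(B|\Gamma)}{\operatorname{rank}\Gamma},\qquad \mu(B)=\min_\Gamma2^{s_B(\Gamma)}.$$
We call $s_B(\Gamma)$ the *slope* of $\Gamma$, and a minimizer a *densest sublattice*. Slopes add under tensor products, so $\mu(A\otimes B)\le\mu(A)\mu(B)$. Bost's conjecture over $\mathbb Z$ states that equality always holds.

## III. Main Results

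**Theorem 1.** *Let $\mathcal A=\{0,1\}$ and $Q(1)=p\le\frac12$. Let $W$ be any channel with distinct rows, and put*
$$J=\sum_y\frac{(W(y|1)-W(y|0))^2}{v(y)},\qquad J_0=\frac1{p(1-p)}.$$
*For every $R>\log(1/p)$ the sample exponent exists.*

1) *If $J\ge1$, then*
$$E(R)=2R-\log\min\{\sqrt J,\ 1+p^2J\}.$$
2) *If $J<1$, then*
$$E(R)=2R+\min\Big\{1,\frac R{\log J_0}\Big\}\log\frac1J.$$

Here $J\le J_0$ is the Fisher information about $p$ in one noisy bit. To compare with [1], let $D_n$ be the smallest Chernoff information between $P_n$ and the read law of another source. It is the asymptotic error exponent of maximum likelihood at $n$.

**Corollary 2.** *Let $p=\frac12$ and $R>1$. Let $W$ flip each bit with probability $f\in(0,\frac12)$, and put $\rho=1-2f$.*

1) *If $f\le\frac14$, then $E(R)=2R-\log(2\rho)$.*
2) *If $f>\frac14$, then $E(R)=2R-\min\{R,2\}\log(2\rho)$.*
3) *With probability tending to one, $D_n$ is within constant factors of $N^{-2}\min\{4\rho^2,1+\rho^2\}^L$.*

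By [1], the worst-case Chernoff information $\mathcal C^*$ in this range has order $N^{-2}\min\{1,4\rho^2\}^L$. Thus, for $f\ge\frac14$ and $R\ge2$, a random source needs as many reads as the worst pair, to exponential order. For $f<\frac14$, the required number $N^2(2\rho)^{-L}$ is exponentially smaller than $1/\mathcal C^*$ and exponentially larger than $1/D_n$. In that phase, identification can fail even though each individual competitor is easy to reject.

The following criterion accounts for all competitors together. It assumes no product structure.

**Theorem 3.** *Let $(\mathcal A,Q,W)$ be arbitrary, with $M=|\mathcal A|\ge2$ and $\beta:=2M\exp(-N\min_xQ(x)/48)\le\frac14$. On the lattice $Z_0=\{z\in\mathbb Z^{\mathcal A}:\sum_xz(x)=0\}$, put*
$$\Phi=\frac m{N^2}F+\frac1NG.$$

1) *If $\mu(\Phi)\ge3200\,j(\log M+2)^2$ for some $j\ge1$, some estimator fails with probability at most $\beta+2^{-j}$.*
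2) *Every estimator succeeds with probability at most $\beta+80\,\mu(\Phi)^{1/4}$.*

## IV. Proof Ideas

For a lattice observed in Gaussian noise, volume obstructs decoding [10], and the reverse Minkowski theorem [11] shows that the volumes of sublattices are essentially the only obstructions. Theorem 3 carries this principle over to mixtures. It remains to find the densest sublattice in dimension $|\mathcal A|^L$. As in [1], we remove one column at a time, but we track a whole sublattice instead of one pair of sources.

Throughout this section, $W$ has linearly independent rows, so $F$ is positive definite.

### A. Definitions

**Definition 4.** For $k\ge1$ and a sublattice $\Gamma\subseteq\mathbb Z^{\mathcal A^k}$, let
$$a(\Gamma)=\tfrac1ks_{F^{\otimes k}}(\Gamma),\qquad b(\Gamma)=\tfrac1ks_{G^{\otimes k}}(\Gamma).$$
Define
$$\Theta(R)=\inf\{a(\Gamma):b(\Gamma)<R\},\qquad \Theta_1(R)=\inf\{\mathbb E_\alpha a:\mathbb E_\alpha b<R\}.$$
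The first infimum is over all $k$ and $\Gamma$. The second is over finitely supported distributions $\alpha$ on sublattices of $\mathbb Z^{\mathcal A}$.

Tensor products realize rational convex combinations of the pairs $(a,b)$. Hence $\Theta$ is convex and $\Theta\le\Theta_1$.

**Lemma 5.** *For every $R>R_0$, the sample exponent exists and equals $2R-\Theta(R)$.*

### B. Column Reductions

**Theorem 6 (Column elimination).** *Let $\Lambda$ be a lattice and $\Gamma\subseteq\mathbb Z^2\otimes\Lambda$ a sublattice. There are finitely supported distributions $\alpha$ and $\alpha'$ on sublattices of $\mathbb Z^2$ and $\Lambda$ such that, for all positive definite forms $A$ and $B$,*
$$s_{A\otimes B}(\Gamma)\ge\mathbb E_\alpha s_A+\mathbb E_{\alpha'}s_B.$$
*In particular, $\mu(A\otimes B)=\mu(A)\mu(B)$ whenever one factor has rank two.*

The two slices of $\Gamma$ along the first column form a matrix pencil. The proof splits this pencil into Kronecker blocks and bounds each block by a nonzero integer invariant.

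The distributions do not depend on the forms, so the same reduction serves $F$ and $G$. By induction on $k$, every $\Gamma\subseteq(\mathbb Z^2)^{\otimes k}$ admits one $\alpha$ with $a(\Gamma)\ge\mathbb E_\alpha a$ and $b(\Gamma)\ge\mathbb E_\alpha b$. Therefore
$$\Theta=\Theta_1\qquad\text{for binary alphabets.}\tag{1}$$

### C. Proof of Theorem 1

Write $u=z_0+z_1$ and $t=z_1-pu$. Then
$$F(z)=u^2+Jt^2,\qquad G(z)=u^2+J_0t^2.$$
Consider three sublattices.

| $\Gamma$ | $2^{a(\Gamma)}$ | $2^{b(\Gamma)}$ |
|---|---|---|
| $\mathbb Z^2$ | $\sqrt J$ | $\sqrt{J_0}$ |
| $\mathbb Z(1,-1)$ | $J$ | $J_0$ |
| $\mathbb Z(1,0)$ | $1+p^2J$ | $1/(1-p)$ |

Tensor powers of the second give the even-versus-odd perturbation of [1]. Those of the third change the count of a most frequent sequence.

No other sublattice is needed. Replacing a sublattice by all integer points of its span lowers both slopes, so it suffices to consider lines with a primitive generator satisfying $u\ge1$ and $z_1\ne0$. Suppose that $u^2+\kappa t^2<\sqrt\kappa$ for some $\kappa\in\{J,J_0\}$. The arithmetic–geometric mean inequality gives $|t|<\frac12$. Hence $pu>\frac12$ and $u\ge2$. But then $\kappa\le2/p<4u\le u^4$, a contradiction. Both slopes of such a line are therefore at least those of $\mathbb Z^2$.

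*1) Case 1: $J\ge1$.* The smallest $a$ is attained in the first or third row. Both have $b\le\log(1/p)<R$. Thus $\Theta_1(R)=\log\min\{\sqrt J,1+p^2J\}$.

*2) Case 2: $J<1$.* Put $\omega=\log(1/J)/\log J_0$. All three rows satisfy $a\ge\log J$ and $a\ge-\omega b$. The first two lie on the line $a=-\omega b$, and the first has $b<R$. Mixing these two gives $\Theta_1(R)=\max\{\log J,-\omega R\}$.

Lemma 5 and (1) complete the proof. Setting $J_0=4$ and $J=4\rho^2$ gives parts 1 and 2 of Corollary 2. ∎

### D. Generalized Theorem

**Theorem 7.**

1) *Suppose $\mathcal A$ is an abelian group, $Q$ is uniform, and $F$ is invariant under translations. Then $E(R)=2R-\Theta_1(R)$ for every $R>R_0$. In $\Theta_1$ it suffices to use the finitely many primitive sublattices invariant under all permutations of $\mathcal A$ that preserve $F$.*
2) *Bost's conjecture over $\mathbb Z$ holds if and only if, for every $(\mathcal A,Q,W)$ with linearly independent channel rows, $E(R)=2R-\log\mu(F)$ for all sufficiently large $R$.*

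Part 1 covers every invertible additive-noise channel. For the $q$-ary symmetric channel with error probability $f$, put $\eta=(1-\frac{qf}{q-1})^2$. For the $q$-ary erasure channel, let $\eta$ be the probability of no erasure.

**Corollary 8.** *For either channel, let $Q$ be uniform, $\eta>0$ and $R>\log q$. Put $R_q=\frac q{q-1}\log q$ and $J=2^{R_q}\eta$. Then*
$$E(R)=\begin{cases}2R-\frac{q-1}q\log J,&J\ge1,\\[2pt] 2R+\min\{1,R/R_q\}\log(1/J),&J<1.\end{cases}$$

For DNA with symmetric substitutions, the transition is at $f=\frac34(1-4^{-2/3})\approx0.452$.

## V. Conclusion

The number of reads needed to identify a large random pool is set by a densest sublattice, which may have exponentially large rank. This yields exact exponents for binary sequences and for group-symmetric channels. Our results require $R>R_0$, and the estimator is not claimed to be efficient. For general channels on three or more letters, Lemma 5 gives an exact but multi-letter answer. Reducing it to the formula of Theorem 7(2) is equivalent to Bost's conjecture.

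## Appendix

A sublattice is *primitive* if the quotient by it is torsion-free. We use three standard facts; see [12] for the third.

**(F1)** If $\Gamma'\subseteq\Gamma$ is primitive, then $\det\Gamma=\det\Gamma'\cdot\det(\Gamma/\Gamma')$. The quotient carries the squared distance to the span of $\Gamma'$.

**(F2)** In a lattice of determinant one, a primitive sublattice and its annihilator in the dual lattice have equal determinants.

**(F3)** There is a unique largest densest sublattice. It is primitive and invariant under all isometries of the lattice.

We also use the reverse Minkowski theorem of Regev and Stephens-Davidowitz [11]. If $B$ is a form on a lattice of rank $d$ and $\mu(B)\ge1$, then
$$\sum_{z\ne0}\exp\big(-100\pi(\log d+2)^2B(z)\big)\le\tfrac12.\tag{2}$$

### Proof of Theorem 3

Call $n$ *balanced* if $|n(x)-NQ(x)|\le NQ(x)/4$ for all $x$. By Chernoff's bound, $n$ is unbalanced with probability at most $\beta$. Write $\Pr(n)$ for the multinomial prior.

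*Part 1.* Choose the balanced vector of largest posterior probability. The Bhattacharyya bound gives failure probability at most
$$\beta+\sum_{z\in Z_0\setminus\{0\}}\ \sum_{n,\,n+z\text{ balanced}}\sqrt{\Pr(n)\Pr(n+z)}\,\Big(\sum_y\sqrt{P_n(y)P_{n+z}(y)}\Big)^m.$$
Both read laws are at most $5v/4$. Hence
$$\sum_y\sqrt{P_nP_{n+z}}=1-\frac12\sum_y\frac{(P_n-P_{n+z})^2}{(\sqrt{P_n}+\sqrt{P_{n+z}})^2}\le e^{-F(z)/(10N^2)}.$$
For a contributing $z$, put $\xi(x)=z(x)/(2NQ(x))$, so $|\xi(x)|\le\frac14$. Cauchy–Schwarz and the multinomial moment generating function give
$$\begin{aligned}\sum_n\sqrt{\Pr(n)\Pr(n+z)}&\le e^{-\langle\xi,z\rangle/2}\big(\mathbb Ee^{\langle\xi,n\rangle}\,\mathbb Ee^{-\langle\xi,n\rangle}\big)^{1/2}\\&\le\exp\Big(-\frac{G(z)}{4N}+N\sum_xQ(x)(\cosh\xi(x)-1)\Big)\le e^{-G(z)/(10N)},\end{aligned}$$
using $\cosh\xi-1\le0.6\,\xi^2$. The failure probability is thus at most $\beta+\sum_{z\ne0}e^{-\Phi(z)/10}$. Applying (2) to $\Phi/\mu(\Phi)$ gives $\sum_{z\ne0}e^{-\Phi(z)/(10j)}\le\frac12$. Raising this to the power $j$ proves part 1.

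*Part 2.* Let $\Gamma$ be a densest sublattice, of rank $r$, and write $\mu=\mu(\Phi)$. Give its span the Euclidean structure $\Phi$. In this span, put
$$K=\{z:\Phi(z)\le4r,\ \ |z(x)|\le NQ(x)/4\text{ for all }x\}.$$
Since $\Phi\ge G/N$, the $x$-coordinate of a standard Gaussian vector has variance at most $NQ(x)$. Markov's inequality and Gaussian tails show that $K$ has Gaussian measure at least $1-\frac14-\beta\ge\frac12$. So $\operatorname{vol}K\ge\frac12(2\pi)^{r/2}\ge2^{r-1}$.

By averaging, some translate of $K/2$ contains at least $\operatorname{vol}(K/2)\mu^{-r/2}$ points of $\Gamma$. Subtracting one of them from each shows that $\mathcal Z=K\cap\Gamma$ satisfies
$$|\mathcal Z|\ge\tfrac12\mu^{-r/2}.\tag{3}$$

For balanced $n$ and $z\in\mathcal Z$, we have $n(x)-|z(x)|\ge NQ(x)/2$. Thus $n\pm z$ are sources and $P_{n\pm z}\ge v/2$. The inequality $(c+h)!\,(c-h)!/c!^2\le e^{h^2/(c-h)}$ for $0\le h<c$ gives
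$$\frac{\Pr(n)}{\sqrt{\Pr(n+z)\Pr(n-z)}}\le e^{G(z)/N}.$$
Also
$$\sum_y\frac{P_n^2}{\sqrt{P_{n+z}P_{n-z}}}\le\frac12\sum_\pm\sum_y\frac{P_n^2}{P_{n\pm z}}\le1+\frac{2F(z)}{N^2}.$$
Let $\mathsf P(n,\mathbf y)$ be the joint law of the source and the reads, and put $g_z(n,\mathbf y)=\sqrt{\mathsf P(n+z,\mathbf y)\mathsf P(n-z,\mathbf y)}$. The last two displays imply
$$\sum_{n\text{ balanced},\,\mathbf y}\mathsf P^2/g_z\le e^{2\Phi(z)}\le e^{8r}.$$

It suffices to consider a deterministic estimator $\hat n$. Let $\mathcal E$ be the event that $n$ is balanced and $\hat n(\mathbf y)=n$. Cauchy–Schwarz gives $\mathsf P(\mathcal E)^2\le e^{8r}\sum_{\mathcal E}g_z$ for each $z\in\mathcal Z$. Moreover,
$$\sum_{z\in\mathcal Z}\sum_{\mathcal E}g_z\le\frac12\sum_\pm\sum_{\mathbf y}\sum_{z\in\mathcal Z}\mathsf P(\hat n(\mathbf y)\pm z,\mathbf y)\le1.$$
By (3), $\mathsf P(\mathcal E)^2\le(2e^8\sqrt\mu)^r$. If the base is at most one, then $\mathsf P(\mathcal E)\le80\mu^{1/4}$. Otherwise that bound is trivial. ∎

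### Proof of Lemma 5

The full lattice has $b\le R_0$. Also $a$ is bounded below, because $F$ dominates a positive multiple of the standard form. So the convex function $\Theta$ is finite, hence continuous, on $(R_0,\infty)$. In the sequence model, $\beta\to0$ and $\log M=O(L)$.

Suppose $m\ge2^{L(2R-\Theta(R)+\varepsilon)}$. Choose $R'>R$ with $\Theta(R')>\Theta(R)-\varepsilon/2$. Every $\Gamma\subseteq\mathbb Z^{\mathcal A^L}$ has $b(\Gamma)\ge R'$ or $a(\Gamma)\ge\Theta(R')$. Keeping the corresponding summand of $\Phi$ gives
$$s_\Phi(\Gamma)\ge L\min\{R'-R,\ \varepsilon/2\}.$$
By Theorem 3(1), the success probability tends to one.

Suppose $m\le2^{L(2R-\Theta(R)-\varepsilon)}$. Fix $\Gamma\subseteq\mathbb Z^{\mathcal A^k}$ with $b=b(\Gamma)<R$ and $a=a(\Gamma)<\Theta(R)+\varepsilon/2$. Write $L=kj+i$ with $1\le i\le k$. For distinct letters $x,x'$, put
$$\Gamma_L=\Gamma^{\otimes j}\otimes(\delta_x-\delta_{x'})^{\otimes i}\subseteq Z_0.$$
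Let $\sigma_1,\dots,\sigma_j$ be independent uniform choices from the eigenvalues of $F^{\otimes k}$ relative to $G^{\otimes k}$ on the span of $\Gamma$. Then $\mathbb E\log\sigma_1=k(a-b)$, and
$$s_\Phi(\Gamma_L)\le Lb+\mathbb E\log\Big(\frac{m\,\sigma_1\cdots\sigma_j}{N^2}+\frac1N\Big)+O(1).$$
The sum $\sum_l\log\sigma_l$ has standard deviation $O(\sqrt L)$. Therefore
$$s_\Phi(\Gamma_L)\le\max\{\log m-2RL+La,\ L(b-R)\}+O(\sqrt L)\longrightarrow-\infty.$$
By Theorem 3(2), the success probability tends to zero. ∎

### Proof of Theorem 6

A *pencil* is a pair $T=(T_0,T_1)$ of $k\times r$ matrices, viewed as the map $z\mapsto e_0\otimes T_0z+e_1\otimes T_1z$. Kronecker's theorem [13, Ch. XII] applies over $\mathbb Q$ and over $\mathbb R$. It states that, after changes of basis in the domain and codomain, every pencil is a direct sum of blocks of three types:

- **(I)** $r=k$ and $\det(xT_0+yT_1)\not\equiv0$;
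- **(II)** $r=k+1$, $T_0=[I_k\ 0]$ and $T_1=[0\ I_k]$;
- **(III)** the transpose of a block of type (II).

**Lemma 9.** *Let $T$ be an integer pencil with $k,r\ge1$ that is equivalent over $\mathbb Q$ to one block. There is a finitely supported distribution $\alpha$ on sublattices of $\mathbb Z^2$ such that, for all positive definite $A,B$, the Gram determinant $g=\det\sum_{i,j}A_{ij}T_i^{\mathsf T}BT_j$ satisfies*
$$\tfrac1r\log g\ge\mathbb E_\alpha s_A+\tfrac1k\log\det B.$$

*Proof.* The claim is invariant under scaling either form, so assume $\det A=\det B=1$. Write $B=C^{\mathsf T}C$ with $\det C=1$.

*Type (I).* Extend $A$ to a Hermitian form on $\mathbb C^2$. For a binary form $P=\prod_i(u_{i0}x+u_{i1}y)$, put $H(P)=\prod_iA(u_i)$. This does not depend on the factorization, and it is multiplicative.

By the generalized Schur decomposition, there are unitary $U,V$ such that $UCT_0V$ and $UCT_1V$ are upper triangular. Let $u_i\in\mathbb C^2$ be the pair of their $i$th diagonal entries. The $i$th column of the transformed pencil has squared distance at least $A(u_i)$ from the span of the earlier columns. Hence
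$$g\ge H(P),\qquad P=\det(xT_0+yT_1)\in\mathbb Z[x,y].$$

Factor $P$ into integer forms irreducible over $\mathbb Q$. A linear factor with coefficient vector $u$ has $\log H=s_A(\mathbb Zu)$. A factor of degree $d\ge2$ has a nonzero integer discriminant. Splitting it into complex linear factors $u_1,\dots,u_d$ and using Hadamard's inequality gives
$$1\le\prod_{i<l}|\det(u_i,u_l)|^2\le\prod_{i<l}A(u_i)A(u_l)=H^{d-1}.$$
Thus this factor has $\log H\ge0=d\,s_A(\mathbb Z^2)$. For each linear factor, give weight $1/k$ to its line. For each factor of degree $d\ge2$, give weight $d/k$ to $\mathbb Z^2$. This defines $\alpha$.

*Type (II).* We show $g\ge1$, so that $\alpha$ can be concentrated on $\mathbb Z^2$. Let $\Delta(T)$ be the determinant, in monomial bases, of multiplication by $xT_0+yT_1$ from $(k+1)$-tuples of forms of degree $k-1$ to $k$-tuples of forms of degree $k$. Both spaces have dimension $k(k+1)$.

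For the standard block, a kernel element $(h_0,\dots,h_k)$ satisfies $xh_{i-1}=-yh_i$. Then $y^k$ divides $h_0$, so all $h_i$ vanish. This holds over every field, so $\Delta=\pm1$. Changes of basis $T_i\mapsto UT_iV$ multiply $\Delta$ by $(\det U)^{k+1}(\det V)^k$. Consequently $\Delta(T)$ is a nonzero integer.

Write $A=S^{\mathsf T}S$ with $\det S=1$, and put $T_i'=\sum_jS_{ij}CT_j$. Substitution by $S$ has determinant one on binary forms of each degree. Hence
$$\Delta(T')=\Delta(T),\qquad g=\det\big(T_0'^{\mathsf T}T_0'+T_1'^{\mathsf T}T_1'\big).$$
The pencil $T'$ has more columns than rows, so it contains a real block of type (II), with some number $k'$ of rows. That block gives a kernel vector of degree $k'$, so $\Delta(T')\ne0$ forces $k'=k$. Thus $T_0'=[U\ 0]V$ and $T_1'=[0\ U]V$, where
$$|\det U|^{k+1}|\det V|^k=|\Delta(T)|\ge1.$$

After left multiplication by an orthogonal matrix, $U$ is upper triangular. Choose $i$ with $|U_{ii}|\ge|\det U|^{1/k}$. Rows $1,\dots,i$ of $[U\ 0]$ and rows $i,\dots,k$ of $[0\ U]$ form a triangular matrix of determinant $U_{ii}\det U$. By Cauchy–Binet,
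$$g\ge|\det V|^2|\det U|^{2(k+1)/k}=|\Delta(T)|^{2/k}\ge1.$$

*Type (III).* Replacing the image by all integer points of its span can only lower $g$. In the rational coordinates of the standard block, its annihilator is
$$\{(u,u'):u_i+u'_{i+1}=0\text{ for }1\le i<k\}.$$
The parametrization $u_i=(-1)^ic_i$, $u_i'=(-1)^ic_{i-1}$ shows that this is a pencil of type (II). Apply the previous case to the dual forms $A^{-1}$ and $B^{-1}$. Then (F2) gives $g\ge1$. ∎

To prove Theorem 6, decompose the inclusion $\Gamma\to\mathbb Z^2\otimes\Lambda$ over $\mathbb Q$ into blocks of sizes $k_i\times r_i$. Injectivity gives $k_i\ge1$. Order the blocks so that $c_i=r_i/k_i$ is nonincreasing, and set $c_i=0$ after the last block.

Let $\Gamma_i$ and $\Lambda_i$ be the points of $\Gamma$ and $\Lambda$ in the span of the first $i$ blocks. The induced map
$$\Gamma_i/\Gamma_{i-1}\longrightarrow\mathbb Z^2\otimes(\Lambda_i/\Lambda_{i-1})$$
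is an integer pencil equivalent to the $i$th block. It does not increase quotient lengths, because $\Gamma_{i-1}\subseteq\mathbb Z^2\otimes\Lambda_{i-1}$. Blocks with $r_i=0$ contribute nothing. By (F1), Lemma 9 and summation by parts,
$$\begin{aligned}\log\det(A\otimes B|\Gamma)&\ge\sum_ir_i\,\mathbb E_{\alpha_i}s_A+\sum_ic_i\log\det(\Lambda_i/\Lambda_{i-1})\\&=\sum_ir_i\,\mathbb E_{\alpha_i}s_A+\sum_i(c_i-c_{i+1})\operatorname{rank}(\Lambda_i)\,s_B(\Lambda_i).\end{aligned}$$
In each sum, the coefficients are nonnegative, total $\operatorname{rank}\Gamma$, and do not depend on $A$ or $B$. Dividing by $\operatorname{rank}\Gamma$ finishes the proof. ∎

### Proof of Corollary 2(3)

Here $F(z)=(z_0+z_1)^2+\rho^2(z_0-z_1)^2$. Its minimum on nonzero integer vectors is $\tau=\min\{4\rho^2,1+\rho^2\}$.

The minimum of $F^{\otimes L}$ is $\tau^L$, by the following argument of Kitaoka [14]. A vector $e_0\otimes z_0+e_1\otimes z_1$ with dependent slices is a product of integer vectors. If the slices are independent, with Gram matrix $B'$ under $B$, Hermite's inequality in rank two bounds its squared length by
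$$\operatorname{tr}(FB')\ge2\sqrt{\det F\det B'}\ge\tfrac32\min F\cdot\min B.$$
Induction on $L$ gives the claim.

Let $n$ be balanced, let $n+z$ be another source, and put $d=P_{n+z}-P_n$. The Chernoff information, in nats, is at least
$$\frac12\sum_y\big(\sqrt{P_n}-\sqrt{P_{n+z}}\big)^2\ge\frac12\sum_y\frac{d^2}{6v+2|d|}\ge\frac1{16}\min\Big\{\frac{F^{\otimes L}(z)}{N^2},\ 2^{-L}\Big\}.$$
The last step distinguishes whether $|d|\le v=2^{-L}$ everywhere. Since $\tau\le2$ and $N\ge2^L$, this is at least $\tau^L/(16N^2)$.

For the upper bound, take $z=u^{\otimes(L-1)}\otimes(1,-1)$, where $u\in\{(1,0),(1,-1)\}$ attains $\tau$. Then $n+z$ is a source. The Chernoff information is at most $\chi^2(P_{n+z}\|P_n)\le8\tau^{L-1}/N^2$. ∎

### Proof of Theorem 7(1)

For a character $\chi$, put $\hat z(\chi)=\sum_xz(x)\chi(x)$. Then $G=\sum_\chi|\hat z(\chi)|^2$ and $F=\sum_\chi\lambda(\chi)|\hat z(\chi)|^2$, with all $\lambda(\chi)>0$. For $\theta\in[0,1]$, let $F_\theta$ have weights $\lambda(\chi)^\theta$.

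By Cauchy–Binet, $\det(F_\theta^{\otimes k}|\Gamma)$ is a nonnegative combination of exponentials in $\theta$, so it is log-convex. Hence
$$\tfrac1ks_{F_\theta^{\otimes k}}(\Gamma)\le\theta a(\Gamma)+(1-\theta)b(\Gamma).\tag{4}$$
Equality holds for translation-invariant $\Gamma$, since only one term then occurs. We will show that
$$\mu(F_\theta^{\otimes k})\ge\mu(F_\theta)^k.\tag{5}$$

Assume (5). By (F3) and (4), $\theta a(\Gamma)+(1-\theta)b(\Gamma)$ is at least its minimum over the invariant sublattices in the statement, for every $\theta$. By the separating hyperplane theorem, $(a(\Gamma),b(\Gamma))$ dominates a convex combination of their pairs. Lemma 5 then proves part 1.

Inequality (5) belongs to the multiplicity-free case of Bost's conjecture [8], [9]. We include a direct proof, which extends the divisibility argument behind column merging in [1].

Let $\mathcal O$ be the ring of integers of the $|\mathcal A|$th cyclotomic field, and let $d$ be the degree of that field. For a set $S$ of characters, let $\Lambda_S$ be the module of $\mathcal O$-valued functions whose transforms vanish outside $S$. Put
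$$h(S)=\tfrac2d\log[\mathcal O^S:\widehat{\Lambda_S}].$$
For $\chi\notin S$, the set $I(\chi|S)=\{\hat z(\chi):z\in\Lambda_{S\cup\{\chi\}}\}$ is a nonzero ideal. Projecting onto the $\chi$-coordinate gives
$$h(S\cup\{\chi\})-h(S)=\tfrac2d\log[\mathcal O:I(\chi|S)].\tag{6}$$

If $S$ is Galois-stable, the integer-valued functions in $\Lambda_S$ form a primitive lattice $\Gamma_S$ of rank $|S|$, and $\Lambda_S=\Gamma_S\otimes\mathcal O$. Let $H$ be the matrix of Fourier coefficients of a basis of $\Gamma_S$. Galois conjugation permutes its columns, so the field norm of $\det H$ has absolute value $|\det H|^d$. Thus $h(S)=\log|\det H|^2$, which is the log-determinant of $\Gamma_S$ under $G$ or its tensor power.

By (F3), $F_\theta^{\otimes k}$ has a primitive, translation-invariant densest sublattice. It equals $\Gamma_S$ for a Galois-stable set $S$ of $k$-tuples of characters. Let $t_l(\psi)$ count the tuples in $S$ whose $l$th entry is $\psi$. In coordinate $l$, order the characters by decreasing $t_l$, and put $I_l(\psi)=I(\psi|\text{earlier characters})$. Order tuples lexicographically.

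If $z$ is $\mathcal O$-valued and $\hat z$ vanishes after $\chi$, then
$$\hat z(\chi)\in I_1(\chi_1)\cdots I_k(\chi_k).\tag{7}$$
Indeed, the partial transform in the first coordinate vanishes after $\chi_1$, so its slice at $\chi_1$ has entries in $I_1(\chi_1)$. Multiply this slice by any element of the inverse fractional ideal and apply induction on $k$.

Now add the elements of $S$ in order, using (6), (7) and multiplicativity of ideal norms. The sets $S_{l,j}=\{\psi:t_l(\psi)\ge j\}$ are initial segments, so we obtain $h(S)\ge\sum_{l,j}h(S_{l,j})$. They are also Galois-stable. Adding the weights $\theta\log\lambda$ and omitting empty sets gives
$$\log\det(F_\theta^{\otimes k}|\Gamma_S)\ge\sum_{l=1}^k\sum_{j\ge1}\log\det(F_\theta|\Gamma_{S_{l,j}})\ge k|S|\log\mu(F_\theta).$$
This proves (5). ∎

### Proof of Theorem 7(2)

Choose $c$ with $G\le cF$. Then $b(\Gamma)\le a(\Gamma)+\log c$ for every $\Gamma$. So the constraint in $\Theta$ is inactive for large $R$, and
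$$E(R)=2R-\inf_k\tfrac1k\log\mu(F^{\otimes k}).\tag{8}$$
Bost's conjecture therefore implies the stated formula.

Conversely, suppose two forms violate the conjecture. Scale each to have $\mu=1$, and let $B$ be their orthogonal sum, of rank $r$. Then $\mu(B)=1$ by (F1), while $\mu(B\otimes B)<1$.

Choose $u_0=0$ and zero-sum vectors $u_1,\dots,u_r\in\mathbb R^{r+1}$ with $(r+1)\langle u_i,u_j\rangle=B_{ij}$. Let $\bar u$ be the average of $u_0,\dots,u_r$. Take $Q$ uniform on $\{0,\dots,r\}$ and, for small $\epsilon\in(0,1)$, set
$$W(y|x)=\frac1{r+1}+\epsilon\,(u_x-\bar u)(y).$$
The form $F$ restricts to $\epsilon^2B$ on $Z_0$, and $F(z)\ge(\sum_xz(x))^2$. So $F$ is positive definite, and (F1) gives $\mu(F)=\epsilon^2$. But $\mu(F\otimes F)\le\epsilon^4\mu(B\otimes B)<\mu(F)^2$. By (8), the formula fails for this channel at all large $R$. ∎

### Proof of Corollary 8

For both channels, $F(z)=(1-\eta)(\sum_xz(x))^2+\eta G(z)$. The primitive sublattices invariant under all permutations are $Z_0$, $\mathbb Z^q$ and $\mathbb Z(1,\dots,1)$. Their pairs $(a,b)$ are, respectively,
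$$(\log J,\,R_q),\qquad\tfrac{q-1}q(\log J,\,R_q),\qquad(2\log q,\,2\log q).$$
The third exceeds the second in both coordinates. Minimizing $a$ over mixtures of the first two subject to $b<R$, and applying Theorem 7(1), gives the result. ∎
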